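# On the gain bound 1/2 of Riccati observers for position estimation from range or direction measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati observers of Hamel and Samson multiply the Kalman gain by a factor $k\ge1/2$. This paper shows that the bound cannot be lowered for their single-range observer, although the observed system has no unstable mode. The setting is dimension $n\ge2$, with unbiased velocity and constant diagonal weights that are equal on the position coordinates. For every constant $k\in(0,1/2)$, the observer diverges along some smooth, periodic, persistently exciting motion. When the excitation window and the bounds on speed and acceleration are fixed, and the excitation level $\mu$ tends to zero, the supremum of the destabilizing factors is
$$\tfrac12-\Theta\big((\log(1/\mu))^{-(2^n-2)}\big).$$
Divergence persists when a velocity bias is also estimated, provided that the weights of the added states are small enough. By contrast, the single-direction observer with unbiased velocity and constant scalar weights is stable under persistent excitation for every $k>4/9$.

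## I. Introduction

A body whose velocity is measured can be located from its distance to one source point, provided that it keeps moving in all directions. Batista, Silvestre and Oliveira [4] made this problem linear by augmenting the state. Hamel and Samson [1], [2] did so with fewer states, and treated ranges and directions in one framework. Their *Riccati observers* use the Kalman gain multiplied by a factor $k$. Stability is proved under a persistent excitation (p.e.) condition on the motion and the inequality $k\ge1/2$. The first hypothesis has since been examined closely: an observability test of [1], [2] is corrected in [3], and necessary and sufficient conditions are given in [5]. The present paper concerns the second.

The number $1/2$ is the classical gain reduction margin of linear-quadratic design [6], [7]; see [8] for a recent account. It cannot be improved over all systems. Indeed, for $\dot x=ax$, $y=x$ with $a>0$, the Kalman gain tends to $2a$ as the state weight tends to zero. This example needs an unstable mode, so it says nothing about position observers. With unbiased velocity and a bounded motion, their uncorrected error stays bounded, and one might expect every $k>0$ to work. The usual Lyapunov function, on the other hand, lets $k$ go below $1/2$ only by an amount of the order of $\|P\|^{-2}$, where $P$ solves the Riccati equation. I am not aware of an earlier result that determines the true margin.

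Theorem 4.1 determines it, up to constant factors, for the single-range observer with unbiased velocity and the constant weights described in the abstract. No factor below $1/2$ is safe for all p.e. motions. At a small excitation level $\mu$, the admissible reduction is of order $(\log(1/\mu))^{-2}$ in the plane and $(\log(1/\mu))^{-6}$ in space. The general exponent $2^n-2$ also governs systems with a null state matrix, with the condition number of $P$ in place of $1/\mu$.

Stability comes from a Lyapunov function that weights each eigendirection of $P$ differently. Instability comes from a recursive construction that places the eigenvalues of $P$ on widely separated scales. Three classical ideas enter this construction: the destabilization of a slowly adapted parameter by a fast subsystem that reverses a sign [9], cascades of lossless first-order filters, and the nearly extremal functions of Hardy's inequality [10]. The last step is an averaging argument.

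Section II recalls the observers and states the two main lemmas. Sections III and IV treat direction and range measurements, and Section V concludes. The longer proofs are in the Appendix.

## II. Recalls and preliminary results

The following conventions are used.

- The dimension is $n\ge2$, and $N:=2^n-2$. The canonical basis of $\mathbb R^n$ is $b_1,\dots,b_n$.
- The factor $k>0$ is constant, and $\eta:=\frac12-k$.
- Symmetric positive definite and semidefinite matrices are called p.d. and p.s.d.
- The letter $c$ denotes positive constants that may change from line to line.

### A. Riccati observers

For a linear system with state matrix $A(t)$ and output matrix $C(t)$, the observer gain is $kPC^\top Q$. With $S:=C^\top QC$, the Continuous Riccati Equation (CRE) and the error equation are
$$\dot P=AP+PA^\top-PSP+V,\qquad \dot e=(A-kPS)e,\tag{1}$$
where $P(0)$ is p.d. They give
$$\frac{d}{dt}\,e^\top P^{-1}e=2\eta\,e^\top Se-e^\top P^{-1}VP^{-1}e .\tag{2}$$
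Hence $k\ge1/2$ yields exponential stability if $V$ is constant and p.d. and if $P$, $P^{-1}$ are bounded. These bounds hold when $A$, $C$ are bounded, $(A,C)$ is uniformly observable, and $Q$, $V$ are constant and p.d. [1, Lemma 2.7], [11]. Recall also that solutions of the CRE are nondecreasing functions of $P(0)$ and of $V$.

An observer is said to *diverge* if, for every p.d. $P(0)$, all errors starting outside a proper subspace grow exponentially.

**Lemma 2.1.** *Let $A$, $S$ be periodic with a common period, let $V$ be constant and p.d., and assume that every p.d. solution of the CRE is bounded with bounded inverse. If the error equation of one p.d. solution with that period has an exponentially growing solution, then the observer diverges.*

*Proof.* Two solutions of the CRE satisfy $P_1-P_2=\Psi_1(P_1(0)-P_2(0))\Psi_2^\top$, where $\Psi_i$ is the transition matrix of $A-P_iS$. By (2) with $k=1$, this difference tends to zero.

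Choose $\alpha>0$ smaller than the largest real part of a Floquet exponent and different from all these real parts. The periodic equation for $e^{-\alpha t}e(t)$ has an exponential dichotomy with a nontrivial unstable part. On a half-line, a dichotomy persists with the same dimensions under small perturbations of the coefficients [12, Lecture 4]. Apply this after a sufficiently large time. ∎

### B. Systems with a null state matrix

Take $A=0$ and $V=I$, to which any constant p.d. $V$ reduces by a change of coordinates. With $S$ p.s.d. and piecewise continuous, (1) becomes
$$\dot P=I-PSP,\qquad \dot e=-kPSe.\tag{3}$$
Write $M:=P^{-1}$, and let $p_1\ge\dots\ge p_n$ be the eigenvalues of $P$. Given $L\ge2$ and $0<\beta\le1/4$, set
$$\beta_i:=\beta\,(4nL)^{2^{n-i+1}-2^n},\qquad g_1:=p_1^{\beta},\qquad g_{i+1}:=g_i\,(p_{i+1}/p_i)^{\beta_{i+1}} .$$
The $\beta_i$ decrease from $\beta_1=\beta$ to $\beta_n=\beta(4nL)^{-N}$, and
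$$4nL\,\beta_{i+1}=\sqrt{\beta_i\beta_n}.\tag{4}$$
With components taken in an orthonormal eigenbasis of $P$, define
$$\mathcal W_0:=\sum_i g_ie_i^2/p_i,\qquad a_i:=\sqrt{S_{ii}}\,|e_i| .$$

**Lemma 2.2.** *Let $S$ be real analytic, let $\dot P=I-PSP$, and assume $\log(p_1/p_n)\le L$. Then*
$$0\le1-g_i/g_1\le\sqrt{\beta\beta_n}/(4n).\tag{5}$$
*If $\dot e=-\frac12PSe+Pr$ with $r$ continuous, then $\mathcal W_0$ is continuous and, except at isolated instants,*
$$\dot{\mathcal W}_0\le-g_1\Big[(1-2\beta)|Me|^2+\frac{\beta_n}{4}|a|^2\Big]+2\sum_ig_ie_ir_i .\tag{6}$$

The proof is in Appendix A. The next lemma supplies the matching examples, with a tolerance needed in Section IV.

**Lemma 2.3.** *Let $0<k<1/2$. There are a number $B\le\exp(c\,\eta^{-1/N})$, a period $\tau_0\in[B^{-1},B]$, a $\tau_0$-periodic piecewise continuous $S$, a $\tau_0$-periodic solution $P$ of the CRE in (3), and a vector $b\neq0$ such that:*

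1. *$B^{-1}I\le S\le BI$ and $B^{-1}I\le P\le BI$;*
2. *every locally absolutely continuous $e$ with $e(0)=b$ and $|\dot e+kPSe|\le|e|/B$ grows exponentially.*

*The constant $c$ depends only on $n$ and on a positive lower bound for $k$.*

The proof is in Appendix B.

**Corollary 2.4.** *Assume that $P$, $P^{-1}$ are bounded in (3) and that $\log(p_1/p_n)<L$ at all times, with $L\ge2$. Then the error equation is exponentially stable for*
$$k\ge\frac12-\frac1{32n\,(4nL)^{N}} .$$
*Conversely, there is $c=c(n)$ such that, for all large $L$, some system satisfying these assumptions is unstable for $k=\frac12-cL^{-N}$.*

*Proof.* By (2) we may assume $\eta>0$. Take $\beta=1/4$ and $r=\eta Se$. The last term of (6) is at most $2n\eta g_1|a|^2\le\beta_ng_1|a|^2/4$. Thus $\dot{\mathcal W}_0\le-g_1|Me|^2/2$ when $S$ is analytic.

This gives an exponential estimate whose constants depend only on the bounds on $P^{\pm1}$. On a compact interval, a general $S$ is an $L^1$ limit of p.s.d. polynomials. The corresponding solutions converge uniformly, so the estimate passes to the limit. The converse follows from Lemma 2.3. ∎

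## III. Position estimation from direction measurements

Let $y=x/|x|$ be the direction of the body and $\Pi:=I-yy^\top$. With unbiased velocity, the observer of [1, Section III-A] has $A=0$ and $C=\Pi$. Its p.e. condition is $\frac1\delta\int_t^{t+\delta}\Pi\ge\mu I$ for all $t\ge0$, for some $\delta,\mu>0$. Here the bound $1/2$ can be lowered independently of the excitation.

**Lemma 3.1.** *Let $Q=qI$ and $V=vI$ with constants $q,v>0$. Under the p.e. condition, this observer is exponentially stable for every $k>4/9$.*

*Proof.* The system is uniformly observable, so $P^{\pm1}$ are bounded and we may assume $\eta>0$. Rescale time and $P$ to get $q=v=1$, so that $\dot M=\Pi-M^2$.

Let $m_1\le m_2\le\dots$ be the eigenvalues of $M$. As $t\to\infty$ we have $m_n\le1+o(1)$, hence $\frac d{dt}\operatorname{tr}M\ge n-1-(1+o(1))\operatorname{tr}M$. It follows that $\operatorname{tr}M\ge n-1-o(1)$, and therefore $m_2\ge\frac12-o(1)$.

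Let $b$ be a unit eigenvector for $m_1$. Almost everywhere, $\dot m_1=|\Pi b|^2-m_1^2$. For $\mathcal W:=m_1^{-1/3}e^\top Me$, (2) gives
$$m_1^{1/3}\dot{\mathcal W}=2\eta|\Pi e|^2-|Me|^2-\tfrac13\Big(\frac{|\Pi b|^2}{m_1}-m_1\Big)e^\top Me\le2\eta|\Pi e|^2-D,$$
where $D:=\frac13|\Pi b|^2(b^\top e)^2+\frac23|Me|^2$. Since $|\Pi e|\le|\Pi b|\,|b^\top e|+|Me|/m_2$, the Cauchy–Schwarz inequality gives
$$|\Pi e|^2\le\Big(3+\frac3{2m_2^2}\Big)D\le(9+o(1))D.$$
As $18\eta<1$, the function $\mathcal W$ eventually decays exponentially. ∎

## IV. Position estimation from range measurements

### A. Unbiased velocity measurements

Now $\dot x=u$ and the output is $y=|x|^2/2$. The observer of [1, Section IV-A] estimates the augmented state $(x,y)$, with
$$A=\begin{bmatrix}0&0\\u^\top&0\end{bmatrix},\qquad C=[\,0\ \ 1\,].$$
Fix constant positive weights $Q=q$ and $V=\operatorname{diag}(v_xI,v_y)$, a window $\delta>0$, and a bound $u_M>0$. Let $\mathcal U(\mu)$ be the set of $C^1$ velocities such that, for all $t\ge0$,
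$$|u|\le u_M,\qquad|\dot u|\le u_M,\qquad\frac1\delta\int_t^{t+\delta}uu^\top\ge\mu I .$$
Denote the solution of the CRE by $\mathbf P$. Let $k_*(\mu)$ be the supremum of the factors for which exponential stability fails for some $u\in\mathcal U(\mu)$ and some p.d. $\mathbf P(0)$.

**Theorem 4.1.** *There are $c_1,c_2,\mu_0>0$, depending only on $n,q,v_x,v_y,\delta,u_M$, with the following properties.*

1. *If $\mu\le\mu_0$ and $k\ge\frac12-c_1(\log(1/\mu))^{-N}$, the observer is exponentially stable for every $u\in\mathcal U(\mu)$ and every p.d. $\mathbf P(0)$.*
2. *For every $k\in(0,1/2)$ there are $\mu>0$ and a smooth periodic $u\in\mathcal U(\mu)$, with zero mean, for which the observer diverges. If $k\ge1/4$, one can take $\log(1/\mu)=(c_2/\eta)^{1/N}$.*

*Consequently, for $\mu\le\mu_0$,*
$$\frac{c_1}{(\log(1/\mu))^{2^n-2}}\ \le\ \frac12-k_*(\mu)\ \le\ \frac{c_2}{(\log(1/\mu))^{2^n-2}} .$$

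The two parts are proved in Appendices C and D. Both use the following change of variables.

Multiply time by $\omega=\sqrt{qv_y}$ and the two state components by $\sqrt{\omega/v_x}$ and $\sqrt{\omega/v_y}$. This multiplies $u$ by a constant and reduces (1) to the case $q=v_x=v_y=1$. Then write $\mathbf P$ and the augmented error as
$$\mathbf P=\begin{bmatrix}P&Pw\\w^\top P&\rho+w^\top Pw\end{bmatrix},\qquad\begin{bmatrix}e\\w^\top e+\sigma\end{bmatrix}.$$
The matrix $\mathbf P$ is p.d. exactly when $P$ is p.d. and $\rho>0$. With $M=P^{-1}$, substitution shows that (1) is equivalent to
$$\dot M=ww^\top-M^2,\qquad\dot w=u-\rho w-Mw,\qquad\dot\rho=1+|w|^2-\rho^2,\tag{7}$$
$$\dot e=-kPw\,(w^\top e+\sigma),\qquad\dot\sigma=-k\rho\sigma+(1-k)\rho\,w^\top e+w^\top Me .\tag{8}$$
In particular, $P$ solves the CRE in (3) with $S=ww^\top$.

*Remark.* The weights are fixed before $k$ is chosen, so the divergence is caused by the motion alone. This motion follows a closed curve and can be as slow as desired, since $u_M$ is arbitrary.

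### B. Biased velocity measurements

When $\dot x=u+a$ with $a$ an unknown constant, the observer of [1, Section IV-B] also estimates $a$, $\xi_1=a^\top x$ and $\xi_2=|a|^2$. Its model is
$$\dot x=u+a,\qquad\dot y=u^\top x+\xi_1,\qquad\dot\xi_1=u^\top a+\xi_2,\qquad\dot a=0,\qquad\dot\xi_2=0 .$$
Let $V_0$ equal $\operatorname{diag}(v_xI,v_y)$ on $(x,y)$ and vanish on the added states. The simulations of [1] use a weight of the form $V=V_0+\nu I$.

**Corollary 4.2.** *Let $0<k<1/2$ and let $u$ be given by part 2 of Theorem 4.1. The above system is uniformly observable, and its observer with $Q=q$ and $V=V_0+\nu I$ diverges for all sufficiently small $\nu>0$.*

The proof is in Appendix E.

## V. Concluding remarks

For the single-range observer with the constant weights of Section IV-A, the condition $k\ge1/2$ is necessary as well as sufficient for stability along all p.e. motions with bounded speed and acceleration. The direction observer of Section III behaves differently because only one eigenvalue of its Riccati matrix can remain large.

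Theorem 4.1 is a worst-case statement. Its constants have not been optimized, and the destabilizing motions have long periods and weak excitation. The least admissible factor for the direction observer is not determined here. Neither is the margin of the biased range observer when $\nu$ is fixed in advance.

## Appendix

### A. Proof of Lemma 2.2

We have $g_1\ge g_i\ge g_1e^{-\beta_2L}$, so (5) follows from (4).

By Rellich's theorem [13, Chapter II], an analytic symmetric matrix has analytic eigenvalues and orthonormal eigenvectors. Outside isolated instants, their order is locally fixed, and two eigenvalues are either distinct or identically equal.

Let $F$ have the eigenvectors of $P$ and the eigenvalues $g_i/p_i$. It is continuous, because $g_i=g_j$ whenever $p_i=p_j$. Then $\mathcal W_0=e^\top Fe$ and
$$\dot{\mathcal W}_0=e^\top He+2\sum_ig_ie_ir_i,\qquad H:=\dot F-\tfrac12(FPS+SPF).$$

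*Diagonal entries.* Since $\dot p_i=1-p_i^2S_{ii}$, we get $H_{ii}=\dot g_i/p_i-g_i/p_i^2$. Moreover
$$\log g_i=\sum_{j<i}(\beta_j-\beta_{j+1})\log p_j+\beta_i\log p_i ,$$
and $\dot p_j/p_j\le1/p_i$ for $j<i$. Hence $\dot g_i/g_i\le\beta/p_i-\beta_ip_iS_{ii}$. Together with (5), this gives
$$H_{ii}\le-g_i\Big[\frac{1-\beta}{p_i^2}+\beta_iS_{ii}\Big]\le-g_1\Big[\frac{1-2\beta}{p_i^2}+\frac{\beta_i}2S_{ii}\Big].$$

*Off-diagonal entries.* Let $i<j$. If $p_i\equiv p_j$, then $\dot P_{ij}$ and $\dot F_{ij}$ vanish, so $S_{ij}=H_{ij}=0$. Otherwise
$$\dot F_{ij}=\frac{g_i/p_i-g_j/p_j}{p_i-p_j}\dot P_{ij},\qquad\dot P_{ij}=-p_ip_jS_{ij},$$
and therefore
$$H_{ij}=-S_{ij}\,\frac{g_i-g_j}2\,\frac{p_i+p_j}{p_i-p_j}.$$
With $\ell=\log(p_i/p_j)$ we have $0\le g_i-g_j\le g_1\beta_{i+1}\ell$ and $\frac\ell2\coth\frac\ell2\le1+\frac\ell2\le L$. Using $|S_{ij}|^2\le S_{ii}S_{jj}$ and (4),
$$2|H_{ij}e_ie_j|\le2g_1L\beta_{i+1}a_ia_j\le\frac{g_1}{4n}\big(\beta_ia_i^2+\beta_ja_j^2\big).$$
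The sum over $i<j$ is at most $\frac{g_1}4\sum_i\beta_ia_i^2$. Adding the diagonal terms proves (6). ∎

### B. Proof of Lemma 2.3

The path $P$ is designed first, and $S$ is deduced from it. Steps 1 to 3 concern the equation
$$\dot e=k\dot PP^{-1}e,\tag{9}$$
which is invariant under changes of time. Steps 4 to 6 account for the state weight and close the path.

**Step 1: two kinds of moves.** Write $P=TT^\top$ with $T$ lower triangular and $T(0)=I$. Set $d_i:=T_{ii}^2$ and $e=T\zeta$. The path is made of the following moves, each lasting one unit of time.

- A *descent* with control $\psi(t)\in\mathbb R^n$ is given by $\dot T=-T\operatorname{low}(\psi\psi^\top)$. Here $\operatorname{low}$ keeps the strictly lower part and half of the diagonal. Then $\dot P=-T\psi\psi^\top T^\top$ and $\dot d_i=-\psi_i^2d_i$.
- A *refill of index $j$* multiplies column $j$ of $T$ by a growing exponential, so as to bring $d_j$ back to $1$. Then $\dot P$ is p.s.d. and is supported on the rows and columns of index at least $j$.

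On a descent, (9) reads $\dot\zeta=[\operatorname{low}(\psi\psi^\top)-k\psi\psi^\top]\zeta$. This holds if there are scalar *signals* $s_0,\dots,s_n$ with
$$s_i-s_{i-1}=\psi_i\zeta_i,\qquad\dot\zeta_i=\tfrac12\psi_i(s_i+s_{i-1})\tag{10}$$
for all $i$, and $s_0=-\frac k{1-k}s_n$. Indeed, these relations give $s_0=-k\psi^\top\zeta$. Note that (10) implies $\frac d{dt}\zeta_i^2=s_i^2-s_{i-1}^2$.

On a refill of index $j$, any constant $\zeta$ with $\zeta_j=\dots=\zeta_n=0$ solves (9). The components of index at least $j$ of $Me=T^{-\top}\zeta$ then vanish. Controls and signals are set to zero on refills.

**Step 2: blocks that almost reverse a signal.** Let $L\ge20$ be an integer. Put $K_{n+1}=1$ and $K_j=LK_{j+1}^2$. Then
$$K_j=L^{2^{n-j+1}-1},\qquad K_2^2=L^N,\qquad K_2\cdots K_n\le L^N .$$
For $j=n+1,n,\dots,2$ we construct a *$j$-block*. This is a sequence of descents and of refills of index at least $j$, together with controls $\psi_j,\dots,\psi_n$, signals $s_{j-1},\dots,s_n$, and continuous states $\zeta_j,\dots,\zeta_n$. It satisfies (10) for $i\ge j$ and has the following properties, with constants depending only on $n$.

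- (a) The states vanish at both ends, and $\zeta_i,\dots,\zeta_n$ vanish during every refill of index $i$.
- (b) $\int\psi_i^2\le cL$ on every interval without a refill of index $i$, and $\psi_i=0$ after the last such refill.
- (c) $\int s_{j-1}^2=\int s_n^2=1$, and the *defect* $\epsilon_j:=\int(s_{j-1}+s_n)^2$ is at most $c/K_j^2$.
- (d) Controls and signals are bounded by $c$, and there are at most $cK_j\cdots K_n$ moves.

The $(n+1)$-block is one descent with $s_n=1$ and no control or state.

Suppose that the $(j+1)$-block is known. Given $E>0$, $0<\alpha\le1/4$ and $0<\lambda\le\sqrt2$, define a *pass* as follows. Multiply the signals and states of that block by $\sqrt{\alpha E}$, which preserves (10), and set
$$s_{j-1}:=-\lambda s_n,\qquad\zeta_j:=\Big(E+\int_0^t(s_j^2-s_{j-1}^2)\Big)^{1/2},\qquad\psi_j:=\frac{s_j-s_{j-1}}{\zeta_j}.$$
Then $\zeta_j^2\ge E(1-\alpha\lambda^2)\ge E/2$. Thus (10) holds for $i=j$, and $|\psi_j|\le c$. By (c),
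$$\zeta_j^2(\text{end})=E\big(1+\alpha(1-\lambda^2)\big),\qquad\int\psi_j^2\le\frac{\alpha\big((1-\lambda)^2+\lambda\epsilon_{j+1}\big)}{1-\alpha\lambda^2}.\tag{11}$$

For an integer $m\ge10$, choose $E=m^2$, $\alpha=1/4$ and $\lambda^2=1-4(1\pm2m)/m^2$. This pass takes $\zeta_j$ from $m$ to $m\pm1$. Since $|1-\lambda|\le|1-\lambda^2|\le9/m$, it satisfies
$$\int\psi_j^2\le\frac{41}{m^2}+\epsilon_{j+1},\qquad\int(s_{j-1}+s_n)^2\le21,\qquad\int s_n^2=\frac{m^2}4 .\tag{12}$$

To move $\zeta_j$ between $0$ and $10$, use a *ramp*. This is one descent with $\zeta_j$ affine in time, $\psi_j=1$, $\psi_i=\zeta_i=0$ for $i>j$, and
$$s_{j-1}=\dot\zeta_j-\zeta_j/2,\qquad s_j=\dots=s_n=\dot\zeta_j+\zeta_j/2 .$$

Concatenate two ramps and the above passes so that $\zeta_j$ runs through
$$0,\ 10,\ 11,\ \dots,\ K_j,\ \dots,\ 11,\ 10,\ 0,$$
and finish with a refill of index $j$. Property (a) holds, and it implies $\int s_{j-1}^2=\int s_n^2$. Summing (12) gives
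$$\int\psi_j^2\le c+\frac{cK_j}{K_{j+1}^2}\le cL,\qquad\int(s_{j-1}+s_n)^2\le cK_j,\qquad\int s_n^2\ge K_j^3/c .$$
The signals are bounded by $cK_j$. Dividing all signals and states by $(\int s_n^2)^{1/2}$ therefore yields a $j$-block.

**Step 3: amplification.** Let $\lambda=k/(1-k)$, so that $\lambda\ge k$ and $1-\lambda\ge2\eta$. By (c), $\epsilon_2\le c_0L^{-N}$ for some $c_0=c_0(n)$. Take the least integer $L\ge20$ with $c_0L^{-N}\le2\eta$. Then
$$\epsilon_2\le1-\lambda,\qquad1/c\le\eta L^N\le c.$$
Perform one pass with $j=1$, $E=1$, $\alpha=\lambda/4$ and this $\lambda$. By Step 1, it defines a path $P$ and a solution $e^0$ of (9) with $e^0(0)=b_1$.

Let $\gamma$ be the final value of $e_1^0=\sqrt{d_1}\,\zeta_1$. By (11) and $\log(1+x)\ge x/(1+x)$,
$$\log\gamma^2\ge\frac{\alpha(1-\lambda^2)}{1+\alpha}-\frac{\alpha(1-\lambda)}{1-\alpha}\ge\frac{\lambda^2(1-\lambda)}{16}.$$
With (d), we obtain
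$$\gamma\ge1+k^2\eta/16,\qquad\eta\int|\psi|^2\le c.\tag{13}$$

From now on, $O(x)$ denotes a quantity bounded by $e^{cL}x$. By (b) and (11), $e^{-cL}\le d_i\le1$. The matrix $U=T\operatorname{diag}(d_i^{-1/2})$ is constant on refills. On descents it solves $\dot U=UJ$, with $J=O(1)$ strictly lower triangular. The Peano–Baker series of $U$ and $U^{-1}$ thus stop after $n$ terms. As the path lasts at most $cL^N$, the quantities $P$, $P^{-1}$ and $\dot P$ are $O(1)$. So is $e^0$, because $\frac d{dt}|\zeta|^2\le s_n^2$ gives $|\zeta|^2\le2$.

**Step 4: timing the moves.** Let $\theta$ be large and $V:=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$. The implied constants below do not depend on $\theta$. Any path with $\dot P<V$ solves $\dot P=V-PSP$ for the p.d. matrix $S:=M(V-\dot P)M$. Its error equation is
$$\dot e=k(\dot P-V)Me.\tag{14}$$

Run each descent in time $\theta^{-n}$ and each refill of index $j$ in time $\theta^{3/2-j}$. On such a refill, $\dot P=O(\theta^{j-3/2})$ is supported where $V\ge\theta^{j-1}I$. Hence $\dot P\le V/2$ throughout, for large $\theta$.

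Let $e$ solve (14), and put $z=M(e-e^0)$, $z^0=Me^0$ and $\mathcal E=z^\top Pz$. Then
$$\dot{\mathcal E}=-2\eta\,z^\top\dot Pz-2k\,z^\top V(z+z^0)\le2\eta\,\theta^n|\psi|^2\mathcal E+\tfrac k2\,z^{0\top}Vz^0 .\tag{15}$$
By (13), the coefficient of $\mathcal E$ has integral at most $c$. The last term is $O(\theta^{n-1})$ on descents. By Step 1, it is $O(\theta^{j-2})$ on refills of index $j$. Its total integral is therefore $O(\theta^{-1/2})$.

By Gronwall's inequality, the solution of (14) starting at $b_1$ ends with first component $\gamma+O(\theta^{-1/4})$. Inequality (15) with $e^0$ replaced by zero also shows that all forward transition matrices along this path are $O(1)$.

**Step 5: closing the path.** At this point $P_{11}=d_1\le1$. Continue with $\dot P=(1-\theta^{-n})V$ until $P_{11}=1+\theta^{-1/4}$. This takes a time at most $4$, and the transition matrix of (14) is $I+O(\theta^{-1})$.

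Call the resulting matrix $\tilde P$. Its lower right block of size $n-1$ is at least $\theta^{3/4}I$, and its off-diagonal entries are $O(1)$. For large $\theta$, Schur complements give
$$\tilde P\ge I,\qquad\tilde P^{-1}=b_1b_1^\top+O(\theta^{-1/4}).$$
Return to $I$ along $P=\tilde P^{\,1-\theta^nt}$, $0\le t\le\theta^{-n}$. There (14) reads
$$\dot e=-k\theta^n(\log\tilde P)e-kVMe,$$
with $\log\tilde P\ge0$ and $\|VM\|\le\theta^{n-1}$. Its transition matrix is
$$\tilde P^{-k}+O(\theta^{-1})=b_1b_1^\top+O(\theta^{-k/4}).$$

Repeat the closed path periodically. Its monodromy matrix is
$$\Phi=b_1r^\top+O(\theta^{-k/4}),\qquad r_1=\gamma,\qquad r=O(1),$$
and $V-\dot P\ge\theta^{-n}V$ at all times.

**Step 6: tolerance.** Let $\vartheta:=(\gamma-1)/(4+4|r|)\le1/4$. By (13), $1/\vartheta=O(1)$. Fix $\theta=e^{cL}$, with $c$ large enough for Steps 4 and 5 and for $\|\Phi-b_1r^\top\|\le\vartheta/2$. The period, its inverse, $P^{\pm1}$, $S^{\pm1}$, and the forward transition matrices within a period are now all $O(1)$.

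Add to (14) a perturbation of norm at most $|e|/B$. By variation of constants, for a suitable $B=O(1)$, the values $e$ and $e^+$ at the two ends of a period satisfy $|e^+-b_1r^\top e|\le\vartheta|e|$.

Let $e_\perp$ be the part of $e$ orthogonal to $b_1$. If $|e_\perp|\le2\vartheta e_1$, then $|e|\le2e_1$, and so
$$e_1^+\ge(\gamma-2\vartheta|r|-2\vartheta)e_1=\tfrac{1+\gamma}2e_1,\qquad|e^+_\perp|\le2\vartheta e_1\le2\vartheta e_1^+ .$$
By induction, a solution starting at $b_1$ grows exponentially. The change of coordinates $e\mapsto V^{-1/2}e$ reduces the system to (3) and changes all bounds by factors $O(1)$. Since $L\le c\,\eta^{-1/N}$, the lemma follows. ∎

### C. Proof of Theorem 4.1, part 1

**Bounds on the CRE.** After a transient, (7) gives successively $\rho\ge1/2$, $|w|\le c$, $\rho\le c$, $M\le cI$ and $|\dot w|\le c$. These constants do not depend on $\mu$ or $\mathbf P(0)$.

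For a unit vector $b$, put $m=b^\top Mb$ and $f=b^\top w$. Then $|Mb|^2\le cm$ and $\dot m\ge f^2-cm$. On $J=[t-\delta,t]$ this implies
$$\sup_Jm+\int_Jf^2\le c\,m(t).$$
Since $f$ is bounded and Lipschitz, $\sup_J|f|^3\le c\int_Jf^2$. Multiply $b^\top u=\dot f+\rho f+b^\top Mw$ by $b^\top u$ and integrate the first term by parts. This yields
$$\delta\mu\le\int_J(b^\top u)^2\le c\sup_J\big(|f|+|Mb|\big)\le c\,m(t)^{1/3}.$$
Thus $\mu^3I/c\le M\le cI$ after the transient.

In particular, $\mathbf P^{\pm1}$ are bounded for every $\mu>0$, so (2) settles the case $k\ge1/2$. For small $\mu$, the bound $\log(p_1/p_n)<L$ holds after the transient with $L=4\log(1/\mu)$.

**Lyapunov function.** Let $0<\eta\le\beta_n/(16n)$, with $\beta$ chosen below. As in Corollary 2.4, it suffices to derive a decay estimate from the above bounds when $u$ is a polynomial on a compact interval. The solution of (7) is then analytic.

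Apply Lemma 2.2 with $S=ww^\top$ and $r=(\eta\,w^\top e-k\sigma)w$, so that $a_i=|w_ie_i|$. From (7) and (8),
$$\frac d{dt}\frac{\sigma^2}\rho=2\eta\sigma^2+2(1-k)\sigma\,w^\top e+\frac{2\sigma}\rho w^\top Me-(1+|w|^2)\frac{\sigma^2}{\rho^2}.$$
Also $\dot g_1\le\beta g_1/p_1\le c\beta g_1$. For $\mathcal W:=\mathcal W_0+g_1\sigma^2/\rho$, it follows that
$$\frac{\dot{\mathcal W}}{g_1}\le-\Big|Me-\frac\sigma\rho w\Big|^2-\frac{\sigma^2}{\rho^2}+c\beta\big(|Me|^2+\sigma^2\big)-\Big(\frac{\beta_n}4-2n\eta\Big)|a|^2+R,$$
where
$$R:=2\sigma\sum_i\big(2\eta+k(1-g_i/g_1)\big)w_ie_i .$$
By (5),
$$|R|\le\tfrac12\sqrt{\beta\beta_n}\,|a|\,|\sigma|\le\tfrac18\beta_n|a|^2+\tfrac12\beta\sigma^2 .$$
The total coefficient of $|a|^2$ is therefore nonpositive. Since $w$ and $\rho$ are bounded, the first two terms sum to at most $-(|Me|^2+\sigma^2)/c$.

For a small $\beta$ independent of $\mu$, we conclude that $\dot{\mathcal W}\le-g_1(|Me|^2+\sigma^2)/c$, which gives exponential stability. As $\beta_n=\beta(4nL)^{-N}$, part 1 follows. ∎

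### D. Proof of Theorem 4.1, part 2

Take $S^0$, $P^0=(M^0)^{-1}$, $\tau_0$, $b$ and $B$ from Lemma 2.3. Here $O(x)$ denotes a quantity bounded by $\exp(c\,\eta^{-1/N})\,x$. Let $h>0$ be small, with $\tau_0/h^4$ an integer. The functions $S^0$, $P^0$, $M^0$ are evaluated at the slow time $h^3t$.

**The motion.** Choose a smooth $\chi:[0,1]\to\mathbb R^n$ whose components have zero mean and unit $L^2$ norm, and are supported in disjoint closed subintervals of $(0,1)$. Then $\int\chi\chi^\top=I$, and $\int\chi'\chi'^\top\ge I$ by Poincaré's inequality. Extend $\chi$ periodically.

On each cell $[mh,(m+1)h]$, let $\bar S$ be the mean of $S^0$ and set
$$w(t):=\pm h^3\,\bar S^{1/2}\chi(t/h).$$
The sign changes after each period $\tau_0/h^3$. The function $w$ is smooth. The integrals
$$\bar w:=\int_0^tw,\qquad Z:=\int_0^t(ww^\top-h^6S^0)$$
vanish at the ends of the cells, so $\bar w=O(h^4)$ and $Z=O(h^7)$.

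Start the first and third equations of (7) at $M=0$ and $\rho=1$. The values at multiples of the period are nondecreasing and bounded. Their limits give periodic solutions with $0\le M\le O(h^3)I$ and $1\le\rho\le1+O(h^6)$.

Put $\Sigma=M+h^3M^0$ and $\Delta=M-h^3M^0-Z$. Then
$$\dot\Delta=-\tfrac12\big[\Sigma(\Delta+Z)+(\Delta+Z)\Sigma\big],\qquad h^3I/B\le\Sigma\le O(h^3)I.$$
At a maximum of the Frobenius norm of the periodic function $\Delta$, this gives $\Delta=O(h^7)$. Hence $M$ is p.d. and
$$P=h^{-3}\big(P^0+O(h^4)\big).$$

Define $u:=\dot w+\rho w+Mw$, so that all of (7) holds. This velocity is smooth and changes sign after each period $\tau_0/h^3$. It is therefore periodic with zero mean. Moreover
$$u=O(h^2),\qquad\dot u=O(h),\qquad u-\dot w=O(h^3).$$
On each cell, the mean of $\dot w\dot w^\top$ is at least $h^4I/B$. For $h\le\delta/4$, whole cells cover at least half of any window. Thus $u\in\mathcal U(h^5)$ for small $h$.

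**The error.** Set $\tilde\sigma:=\sigma-(1-k)\bar w^\top e$ and consider the cone $|\tilde\sigma|\le h^{7/2}|e|$. Inside it, (8) gives
$$\dot e=-kh^{-3}P^0ww^\top e+O(h^{7/2})|e|=O(h^3)|e|$$
and
$$\dot{\tilde\sigma}=-k\rho\sigma+(1-k)(\rho-1)w^\top e+w^\top Me-(1-k)\bar w^\top\dot e=-k\rho\tilde\sigma+O(h^4)|e| .$$
On the boundary of the cone, the derivative of $|\tilde\sigma|-h^{7/2}|e|$ is at most $(-kh^{7/2}+O(h^4))|e|<0$. The solution with $e(0)=b$ and $\sigma(0)=0$ therefore stays in the cone.

For this solution, put $\tilde e:=(I+kh^{-3}P^0Z)e=(I+O(h^4))e$. Differentiation cancels the term in $ww^\top$ and leaves
$$\dot{\tilde e}=-kh^3P^0S^0\tilde e+O(h^{7/2})|\tilde e| .$$
In the slow time, this is the error equation of Lemma 2.3 with a perturbation $O(h^{1/2})|\tilde e|$. For small $h$, the error grows exponentially. Lemma 2.1 and the bounds of Appendix C show that the observer diverges.

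All the conditions imposed on $h$ can be met with $1/h=O(1)$. Hence $\log(1/h^5)\le c\,\eta^{-1/N}$, with $c$ independent of $k\in[1/4,1/2)$. ∎

### E. Proof of Corollary 4.2

Let $U=\int_0^tu$, which is periodic. The homogeneous system has the output
$$y(0)+U^\top x(0)+t\big(U^\top a+\xi_1(0)\big)+\tfrac12\xi_2t^2 .$$
Suppose that it vanishes on a half-line. Comparing growth orders shows that $\xi_2=0$ and that the two periodic coefficients vanish. Differentiating these coefficients and using the p.e. condition shows that the whole state is zero. The system is thus observable on every half-line, hence uniformly observable by periodicity.

For $\nu>0$, start the CRE at zero. Its values at multiples of the period increase to the initial value of a periodic p.d. solution $\mathbf P_\nu$. As $\nu\downarrow0$, these solutions decrease to a periodic p.s.d. solution $\mathbf P_0$ for the weight $V_0$. The convergence is uniform, by continuous dependence.

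Let $b$ be a constant vector with $V_0b=0$ and $\mathbf P_0A^\top b\equiv0$. Then
$$\frac d{dt}\,b^\top\mathbf P_0b=-q\,(C\mathbf P_0b)^2,$$
so periodicity forces $C\mathbf P_0b=0$. It follows that $\frac d{dt}\mathbf P_0b=A\mathbf P_0b$, and observability gives $\mathbf P_0b=0$.

This argument applies to the coordinate vectors of $a$ and $\xi_2$, for which $A^\top b=0$. It then applies to the coordinate vector of $\xi_1$, for which $A^\top b$ is a combination of the former ones.

So $\mathbf P_0$ is supported on the $(x,y)$ block. There it is a periodic solution of the unbiased CRE, and it is p.d. because $V_0$ is p.d. on that block. The error equation for $\nu=0$ leaves the $(x,y)$ subspace invariant and coincides on it with the unbiased error equation. By Theorem 4.1, it has a Floquet multiplier outside the unit circle. By continuity, so does the error equation for small $\nu>0$, and Lemma 2.1 completes the proof. ∎
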